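# Trimming Hypertrees to Cross Minimum Multiway Cuts Polylogarithmically Often

Claude

*Autonomous unpublished manuscript*

## Abstract

Fukunaga (2009) showed that a random hypertree from a suitable packing shares fewer than $\gamma k$ hyperedges in expectation with a minimum $k$-cut, where $\gamma$ is the maximum size of a hyperedge. For hypertrees, the linear dependence on $\gamma$ is unavoidable. We ask whether it remains when the hypertree is trimmed to a spanning tree, and show that it does not. For fixed $k$, every connected hypergraph with positive capacities has a random trimmed tree that crosses each minimum $k$-cut leaving exactly $k$ components $O(\log^5\gamma)$ times in expectation. The same bound holds for each cut that is cheaper than a minimum $k$-cut. The main step shows that any $p$ cuts of these kinds divide the vertex set into $O(p\log^4 (2p))$ classes, whatever the sizes of the hyperedges.

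## 1 Introduction

Let $H=(V,E)$ be a connected hypergraph with positive hyperedge capacities $c$, and let $k\ge 2$. A *minimum $k$-cut* is a cheapest set of hyperedges whose removal leaves at least $k$ connected components. We denote its capacity by $\lambda$, and the maximum size of a hyperedge by $\gamma$.

In graphs, minimum $k$-cuts are described by spanning trees. Thorup [20] proved that a random tree from a suitable packing has $O(k)$ edges in any given minimum $k$-cut, in expectation. Fukunaga [10] extended this to hypergraphs, using the hypertree packings of Frank, Király and Kriesell [9]. His bound on the expectation is $\gamma k-2$. He also asked whether $\gamma$ can be removed, and gave a negative answer by an example. The example is a hypertree whose hyperedges are long intervals of a cycle, and about $\gamma+k$ of them lie in a minimum $k$-cut.

By a theorem of Lovász [15], every hypertree can be *trimmed* to a spanning tree by keeping two vertices of each hyperedge. Fukunaga's example can be trimmed to a path that crosses his cut only $k-1$ times. This raises the following question. *Is the factor $\gamma$ a property of the minimum $k$-cuts, or does it come from counting hyperedges instead of trimmed edges?*

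We show that, for fixed $k$, all but a polylogarithmic part of it comes from the counting. There is a random trimmed tree that crosses every minimum $k$-cut with exactly $k$ components, and every cut of capacity less than $\lambda$, only $O(\log^5\gamma)$ times in expectation. As in Fukunaga's algorithm, each hyperedge $e$ is available in $|e|$ copies. The hidden constant depends on $k$ alone. The bound fails for cuts of capacity $(1+\epsilon)\lambda$, and it fails if the condition on components is dropped. We do not decide whether the logarithms are needed.

The proof rests on a statement that does not involve $\gamma$. For fixed $k$, any $p$ of these cuts divide $V$ into at most $O(p\log^4(2p))$ classes. For graphs, a linear bound follows by summing the degrees of the classes, because an edge meets at most two of them. For hypergraphs, this argument loses the factor $\gamma$. We replace it by a comparison between a random cut and a random $k$-partition that holds for each hyperedge separately.

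We now review related work. Chekuri, Quanrud and Xu [6] derived Thorup's theorem from linear programming duality. Baïou and Barahona [1] studied hypertree packings and the bounds they give for $k$-cuts. Cong, Xu and Zhao [7] extended the approach to matroids, and showed that the cogirth–strength ratio of unweighted hypergraphic matroids is at most $\gamma$ and can approach it. To our knowledge, all bounds obtained from hypertree packings are linear in $\gamma$.

Hyperedges of unbounded size have been handled without trees. Chandrasekaran, Xu and Yu [4] and Fox, Panigrahi and Zhang [8] used random contraction, which shows that a hypergraph with $n$ vertices has $O(n^{2k-2})$ minimum $k$-cuts. Chandrasekaran and Chekuri [3] and Beideman, Chandrasekaran and Wang [2] recovered cheap cuts as minimum cuts between $O(k)$ terminals. These results give polynomial-time algorithms for fixed $k$. Our result is structural, and we claim no faster algorithm.

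A polynomial bound on the number of cuts does not by itself give a good tree. The rows and columns of a square grid on $n$ points are only $2\sqrt n$ sets, yet every spanning tree crosses them $\Omega(\sqrt n)$ times on average.

Gupta, Lee and Li [11] used Venn diagrams of small cuts to count $k$-cuts in graphs. We pass from Venn diagrams to trees by the method of Chazelle and Welzl [5] and the packing lemma of Haussler [12]. We also use a variant of the expander extraction of Komlós and Szemerédi [14].

Section 2 fixes notation and quotes three known theorems. Section 3 states our results. Section 4 bounds the number of classes, and Section 5 constructs the trees. Section 6 discusses the hypotheses and what remains open.

## 2 Preliminaries

Throughout, $H=(V,E)$ is connected, $n=|V|\ge k\ge2$, every hyperedge has at least two vertices, and capacities are positive rationals. Constants hidden in $O(\cdot)$ depend only on $k$. We write $\log$ for the logarithm to base 2.

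A set $U\subseteq V$ has two *sides*, $U$ and $V\setminus U$. It *splits* a set $X$ if $X$ meets both sides. We let $\delta(U)$ denote the set of hyperedges split by $U$. For a partition $\mathcal V$ of $V$, let $\delta(\mathcal V)=\bigcup_{U\in\mathcal V}\delta(U)$. Then $\lambda$ is the minimum of $c(\delta(\mathcal V))$ over all partitions into $k$ non-empty parts. A partition attaining it is a *minimum $k$-partition*.

We call $U$ *light* if $c(\delta(U))\le\lambda$ and $H-\delta(U)$ has at most $k$ components. Every $U$ with $c(\delta(U))<\lambda$ is light.

We call a minimum $k$-partition $\mathcal V$ *exact* if $H-\delta(\mathcal V)$ has exactly $k$ components. Each part of an exact minimum $k$-partition is light. All minimum $k$-partitions are exact whenever every $(k+1)$-partition costs more than $\lambda$, as is always the case in connected graphs.

The *atoms* of a family of subsets of $V$ are the maximal non-empty subsets of $V$ that no member splits.

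For a tree $T$ whose vertices lie in $V$, let $\operatorname{cr}_T(U)$ be the number of edges of $T$ split by $U$. Let $\operatorname{cr}_T(\mathcal V)$ be the number of edges of $T$ joining different parts of $\mathcal V$.

A *hypertree* is a set of $n-1$ hyperedges such that every non-empty $X\subseteq V$ contains at most $|X|-1$ of them.

**Theorem 1 (Lovász [15]).** *A set of hyperedges is a hypertree if and only if two vertices can be chosen from each hyperedge so that the chosen pairs are distinct and form a spanning tree on $V$.*

As in [10], let $H'$ be obtained from $H$ by replacing each hyperedge $e$ by $|e|$ copies. A *trimmed tree* is a spanning tree on $V$ in which every edge is contained in a hyperedge of $H$. A tree has fewer than $|e|$ edges inside $e$. Hence, by Theorem 1, the trimmed trees are exactly the trimmings of the hypertrees of $H'$.

We use the fractional form of the tree packing theorem.

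**Theorem 2 (Nash-Williams [18], Tutte [21]).** *Suppose that every cut of a graph with rational edge weights $g\ge 0$ has weight at least $\ell>0$. Then there is a random spanning tree that contains each edge $f$ with probability at most $2g(f)/\ell$.*

We use the packing lemma in the form given by Chazelle's proof; see [16, Section 5.3] and [17].

**Theorem 3 (Haussler [12]).** *Let $\mathcal P$ be a family of subsets of a finite probability space with rational probabilities. Suppose that $\mathcal P$ has VC-dimension at most $D$, where $D\ge1$, and that any two members have symmetric difference of measure at least $\eta>0$. Then $\mathcal P$ has at least $|\mathcal P|/2$ distinct traces on some set of at most $\lceil 4D/\eta\rceil$ elements.*

## 3 Outline of our result

We first show that light sets have few atoms.

**Theorem 4.** *For fixed $k$, any $p\ge1$ light sets have $O(p\log^4(2p))$ atoms.*

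The bound does not depend on $n$, $\gamma$ or $c$. It is optimal up to the logarithmic factor, since $p$ cuts of a path can have $p+1$ atoms.

The idea of the proof is as follows. If there are too many atoms, we construct a random light set $U$ and a random collection of $k$ atoms. Every hyperedge is at most as likely to be split by one of these atoms as by $U$, and some hyperedge is strictly less likely. This gives a $k$-cut of capacity less than $\lambda$, which is impossible.

From Theorem 4 we obtain our main result.

**Theorem 5.** *For fixed $k$, there is a random trimmed tree $T$ such that*
$$\mathbb E[\operatorname{cr}_T(U)]=O(\log^5\gamma)$$
*for every light set $U$. In particular, $\mathbb E[\operatorname{cr}_T(\mathcal V)]=O(\log^5\gamma)$ for every exact minimum $k$-partition $\mathcal V$.*

Trimming is essential here. The next observation shows that, without it, no distribution on hypertrees does much better than Fukunaga's. The same hypergraphs serve as tight examples in [7].

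**Theorem 6.** *Fix $k,\gamma\ge2$, and let $H$ be the complete $\gamma$-uniform hypergraph with unit capacities. For every random hypertree of $H'$, there is an exact minimum $k$-partition that cuts at least $\gamma(k-1)-o(1)$ of its hyperedges in expectation, as $n\to\infty$.*

*Proof.* A partition with parts of sizes $n_1,\dots,n_k$ leaves $\sum_i\binom{n_i}{\gamma}$ hyperedges uncut. By convexity, any $k-1$ singletons and the rest of $V$ form a minimum $k$-partition. It is exact when $n\ge\gamma+k$.

Choose the singletons uniformly at random. Each of the $n-1$ hyperedges of a hypertree is then cut with probability
$$1-\binom{n-\gamma}{k-1}\Big/\binom n{k-1}=\frac{\gamma(k-1)-o(1)}{n}.$$
Averaging proves the claim. $\square$

A few trees from Theorem 5 serve all exact minimum $k$-partitions at once.

**Corollary 1.** *For fixed $k$, there are $O(\log n)$ trimmed trees such that every exact minimum $k$-partition is crossed $O(\log^5\gamma)$ times by one of them.*

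*Proof.* By Markov's inequality, a sample from Theorem 5 crosses a given partition at most twice the expected number of times with probability at least $1/2$. An exact minimum $k$-partition is determined by its cut, so there are $O(n^{2k-2})$ of them [4]. Hence $O(\log n)$ independent samples succeed with positive probability. $\square$

Section 6 explains how the recently announced strong thin tree theorem reduces this family to one tree. The next two sections prove Theorems 4 and 5.

## 4 Proof of Theorem 4

We begin with a lemma on graphs. For a set $S$ of vertices of a graph, let $i(S)$ be the number of edges inside $S$. Let $\partial(S)$ be the number of edges with exactly one end in $S$.

**Lemma 1.** *Let $K>0$ and $M\ge3$. Consider a non-empty graph with positive vertex weights $w$. Suppose that its total weight is at most $KM$, and that its number of edges is at least three times its total weight. Then it has a non-empty induced subgraph $\Gamma$, with $i^*$ edges and total weight $w^*$, in which the following hold.*

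(a) *$i^*\ge w^*$, and $\deg(x)\ge w(x)$ for every vertex $x$.*

(b) *If $w(S)\le w^*/16$, then $i(S)\le i^*/16$.*

(c) *If $K\le w(S)\le 15w^*/16$, then $i(S)\le3w(S)$ and*
$$\partial(S)\ge w(S)\max\left\{\frac1{16\ln M},\ \frac1{16k}\Big(\frac K{w(S)}\Big)^{1/k}\right\}.$$

*Proof.* Define $\psi(x)=1$ for $x<K$, and
$$\psi(x)=2+\frac{\ln(x/K)}{\ln M}-\Big(\frac Kx\Big)^{1/k}\qquad\text{for }K\le x\le KM.$$
This function is non-decreasing and takes values in $[1,3]$. Thus the whole vertex set satisfies $i(S)\ge\psi(w(S))w(S)$. Let $S^*$ be an inclusion-minimal non-empty set satisfying this inequality. Let $\Gamma$ be the subgraph induced by $S^*$, and put $\psi^*=\psi(w^*)$.

We have $i^*\ge\psi^*w^*$, while every proper subset $S$ of $S^*$ satisfies
$$i(S)\le\psi(w(S))w(S)\le\psi^*w(S).$$
This gives (b) and the first assertions of (a) and (c). For non-empty $S\subseteq S^*$, it also gives
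$$i(S)+\partial(S)=i^*-i(S^*\setminus S)\ge\psi^*w(S).$$
Taking $S=\{x\}$ completes (a).

For $S$ as in (c), we obtain $\partial(S)\ge(\psi^*-\psi(w(S)))\,w(S)$. The required bound follows from $\ln(16/15)\ge1/16$ and $1-(15/16)^{1/k}\ge1/(16k)$. $\square$

A *decision tree* is a rooted binary tree whose nodes are non-empty subsets of $V$. Each inner node $Y$ is labelled by a light set $U_Y$, and its children are $Y\cap U_Y$ and $Y\setminus U_Y$. The leaves are called *cells*.

Sets $U_1,\dots,U_j$ are *independent on* a non-empty set $Z$ if their indicator functions and the constant function $1$ are linearly independent as real functions on $Z$. In that case they divide $Z$ into at least $j+1$ classes. For a family $\mathcal J$, let $\dim_{\mathcal J}(Z)$ be the maximum number of members of $\mathcal J$ that are independent on $Z$.

For the rest of this section, let $p\ge 1$ be an integer, and put
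$$L=(1248k)^{k+1},\qquad d=d(p)=\lceil256k\ln(8Lp)\rceil.$$

We will put non-negative weights $\alpha$ on light sets and $\beta$ on $k$-element sets of vertices. For $X\subseteq V$, let $\alpha[X]$ be the total weight of the light sets that split $X$. Let $\beta[X]$ be the total weight of the $k$-element sets that meet $X$.

**Lemma 2.** *Let $\mathcal J$ be a family of light sets with $1\le|\mathcal J|\le p$. Suppose that some decision tree has at least $8L|\mathcal J|$ cells $Z$ with $\dim_{\mathcal J}(Z)\ge d$. Then there are a set $A\subseteq V$, weights $\alpha$ on light sets, and weights $\beta$ on $k$-element subsets of $A$, such that $\alpha$ and $\beta$ have the same total and the following hold.*

(i) *Every set in the support of $\alpha$ has weight at least $1$. These sets separate every two points of $A$, and one of them has more than $k$ points of $A$ on each side.*

(ii) *$\beta[X]<1$ for $X\subseteq A$ with $|X|\le1$.*

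(iii) *$\beta[X]\le\alpha[X]$ for $X\subseteq A$ with $|X|>|A|/2$.*

(iv) *$\beta[X]<\alpha[X]$ for $X\subseteq A$ with $2\le|X|\le|A|/2$.*

*Proof.* Put
$$M=8L|\mathcal J|,\qquad K=Ld,\qquad \rho=\frac1{10\cdot3^kd},\qquad\theta=\frac\rho{2k}.$$

**Choice of $A$.** Take $M$ cells of dimension at least $d$. Join each of them to $d$ members of $\mathcal J$ that are independent on it. In the resulting bipartite graph, give weight $d/8$ to each cell and weight $K$ to each member of $\mathcal J$. There are $dM$ edges, and the total weight is $dM/4\le KM$. Let $\Gamma$ be the subgraph given by Lemma 1.

From now on, only cells in $\Gamma$ are considered. Each cell $Z$ satisfies $32k\le d/8\le\deg(Z)\le d$. Each set $U\in\mathcal J$ in $\Gamma$ satisfies $\deg(U)\ge K$.

For each cell $Z$, choose $P_Z\subseteq Z$ of size $\deg(Z)+1$ on which the neighbours of $Z$ are still independent. This amounts to choosing a non-singular square submatrix. The neighbours of $Z$ then separate every two points of $P_Z$. Let $A=\bigcup_ZP_Z$, so that $|A|\ge i^*$.

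Intersect all nodes of the decision tree with $A$, delete the empty nodes, and suppress the nodes with one child. The result is a decision tree with root $A$ and leaves $P_Z$. We use this tree from now on. Starting at its root, move from each inner node $Y$ to the child on a side of $U_Y$ that contains at least half of the whole set $A$. Let $P_{Z_0}$ be the leaf at which this walk ends.

**Choice of the weights.** For each edge $UZ$ of $\Gamma$, the set $U$ splits $P_Z$. Choose a point $v(U,Z)\in P_Z$ on a side of $U$ that contains at most half of $P_Z$. We define two kinds of random $k$-element sets.

- For a cell $Z$, let $R_Z$ be a uniformly random $k$-element subset of $P_Z$.
- For a set $U$ in $\Gamma$, choose $k$ distinct neighbours other than $Z_0$ uniformly at random. Let $R_U$ consist of the points $v(U,Z)$ for the chosen neighbours $Z$.

Let $D_U$ be the number of neighbours of $U$ other than $Z_0$, and put $m_U=\rho D_U/k$. Since $D_U\ge\deg(U)-1$, we have
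$$m_U\ge\theta(\deg(U)+1)\ge\theta K=\frac{L}{20k\cdot3^k}\ge1. \tag{1}$$

Let $\beta$ be the sum of the distributions of $R_Z$ for $Z\ne Z_0$, each with coefficient $1$, and the distributions of $R_U$, with coefficients $m_U$. Let $\alpha$ give weight $1$ to $U_Y$ for each inner node $Y$, and weight $m_U$ to each set $U$ in $\Gamma$. Weights given to the same set are added.

The number of inner nodes is one less than the number of cells, so $\alpha$ and $\beta$ have the same total.

**Proof of (i).** The first assertion follows from (1). Points in different cells are separated by a label of the tree, and points in the same cell by a neighbour of that cell. Every set $U$ in $\Gamma$ splits at least $K>k$ of the disjoint sets $P_Z$.

**Proof of (ii).** For an edge $UZ$ with $Z\neq Z_0$, we have $m_U\Pr[v(U,Z)\in R_U]=\rho$. Hence every point $v\in P_Z$ satisfies $\beta[\{v\}]\le k/|P_Z|+\rho d<1$.

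**A common estimate.** Let $X\subseteq A$ be non-empty. Call a cell $Z$ *hit* if $X$ meets $P_Z$. For a vertex $x$ of $\Gamma$, put $\pi_x=\Pr[R_x\cap X=\emptyset]$. Below, sums over $U$ range over the sets in $\Gamma$. We claim that
$$\beta[X]\le\sum_{Z\ne Z_0\text{ hit}}\Big(1-\frac9{10}\pi_Z\Big)+\sum_{U\text{ splits }X}m_U(1-\pi_U). \tag{2}$$

A cell $Z\ne Z_0$ contributes $1-\pi_Z$ to $\beta[X]$, and this is zero unless $Z$ is hit. A set $U$ that splits $X$ contributes $m_U(1-\pi_U)$. A set $U$ that does not split $X$ contributes at most $\rho$ for each neighbour $Z\ne Z_0$ with $v(U,Z)\in X$. Charge this amount to $Z$.

Suppose that $Z$ receives a charge from $U$. Then $Z$ is hit, and $X$ lies on the side of $U$ containing $v(U,Z)$. Thus $X$ contains at most half of $P_Z$, and
$$\pi_Z\ge\Big(\frac12-\frac k{|P_Z|}\Big)^k\ge3^{-k}.$$
The total charge to $Z$ is therefore at most $\rho d\le\pi_Z/10$. This proves (2).

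Let $t$ be the number of hit cells, and let $\tau$ be the number of inner nodes $Y$ such that $U_Y$ splits $X$. Then
$$\alpha[X]=\tau+\sum_{U\text{ splits }X}m_U. \tag{3}$$
There are exactly $t-1$ inner nodes both of whose children meet $X$. All of them are counted by $\tau$, so $t\le\tau+1$.

**Proof of (iii).** By (2) and (3), it suffices to show that at most $\tau$ cells other than $Z_0$ are hit. This is clear if $Z_0$ is hit.

Otherwise, let $Y$ be the last node that meets $X$ on the walk to $P_{Z_0}$. Only one child of $Y$ meets $X$, and the walk takes the other one. The side of $U_Y$ taken by the walk contains at least half of $A$, so it meets $X$ as well. Hence $U_Y$ splits $X$. Thus $\tau$ counts $Y$ in addition to the $t-1$ nodes above, and $t\le\tau$.

**Proof of (iv).** Put
$$\sigma=\frac9{10}\sum_{Z\text{ hit}}\pi_Z+\sum_{U\text{ splits }X}m_U\pi_U.$$
If $Z_0$ is hit, add the non-negative term $1-9\pi_{Z_0}/10$ to the right side of (2). With (3) and $t\le\tau+1$, we obtain $\beta[X]\le\alpha[X]+1-\sigma$. It remains to prove $\sigma>1$.

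Suppose first that no set in $\Gamma$ splits $X$. Then $X$ has at most one point in each $P_Z$. At least two cells are hit, and each of them has $\pi_Z=1-k/|P_Z|\ge31/32$. Hence $\sigma>1$.

Now suppose that some set in $\Gamma$ splits $X$. Let $S$ consist of the hit cells and the sets in $\Gamma$ that split $X$. Then $w(S)\ge K$. Put
$$\varphi=\frac1{16k}\Big(\frac K{w(S)}\Big)^{1/k}\le\frac1{32}.$$
For a cell $Z\in S$, let $b_Z=|P_Z\setminus X|$. For a set $U\in S$, let $b_U$ be the number of its neighbours that are not hit. Put $b=\sum_{x\in S}b_x$.

If a cell $Z\in S$ has $j$ neighbours outside $S$, they divide $P_Z$ into at least $j+1$ classes, and $X$ meets only one of these classes. Hence $b_Z\ge j$. It follows that $b\ge\partial(S)$.

We claim that
$$b\ge\frac{w(S)}{16\ln M},\qquad b\ge\varphi\, w(S),\qquad i(S)\le3w(S)+6b. \tag{4}$$
If $w(S)\le15w^*/16$, this follows from Lemma 1(c). Otherwise, Lemma 1(b) shows that at most $i^*/16$ edges have no end in $S$. The cells that are not hit then have total degree at most $i^*/16+\sum_{U\in S}b_U$. Since $|P_Z|\le2\deg(Z)$ and $|X|\le |A|/2$,
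$$\frac{i^*}2\le|A\setminus X|\le\sum_{Z\in S}b_Z+\frac{i^*}8+2\sum_{U\in S}b_U\le\frac{i^*}8+2b.$$
Thus $b\ge3i^*/16$. Since $i^*\ge w(S)$ and $i^*\ge i(S)$, (4) holds in this case too.

Every vertex of $\Gamma$ has weight at least $d/8\ge32k\ln M$. So the first inequality of (4) gives
$$b\ge2k|S|. \tag{5}$$
Put $\nu=\sum_{x\in S}(\deg(x)+1)$. By Lemma 1(a) and (4),
$$w(S)\le\nu\le4i(S)+2\partial(S)\le12w(S)+26b\le\frac{13b}\varphi. \tag{6}$$

For every $x\in S$, we have
$$\pi_x\ge\left(\frac{\max\{b_x-k,0\}}{\deg(x)+1}\right)^k.$$
Indeed, $R_Z$ avoids $X$ if its points are drawn from the $b_Z$ points outside $X$. The set $R_U$ avoids $X$ if none of the chosen cells is hit, and at least $b_U-1$ of the available cells are not hit.

The coefficient of $\pi_x$ in $\sigma$ is at least $\theta(\deg(x)+1)$. For sets this is (1), and for cells it follows from $\theta(d+1)\le9/10$. Jensen's inequality, (5) and (6) now give
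$$\sigma\ge\theta\nu\Big(\frac{b-k|S|}{\nu}\Big)^k\ge\theta\nu\Big(\frac b{2\nu}\Big)^k\ge\theta\, w(S)\Big(\frac\varphi{26}\Big)^k=\frac{\theta K}{(416k)^k}=\frac{L}{20k\,(1248k)^k}>1.$$
$\square$

So far we have not used the definition of light sets. We use it now to show that the hypothesis of Lemma 2 cannot hold.

**Lemma 3.** *Let $\mathcal J$ be a family of light sets with $1\le|\mathcal J|\le p$. Every decision tree has fewer than $8L|\mathcal J|$ cells $Z$ with $\dim_{\mathcal J}(Z)\ge d$.*

*Proof.* Suppose otherwise, and take $A$, $\alpha$ and $\beta$ from Lemma 2. Let $W$ be the common total weight, and let $\mathcal U$ be the support of $\alpha$. For $v\in A$, let $Q_v\subseteq V$ be the atom of $\mathcal U$ containing $v$. These atoms are distinct by (i).

For a $k$-element set $R\subseteq A$, put $F_R=\bigcup_{v\in R}\delta(Q_v)$. Removing $F_R$ leaves at least $k$ components, so $c(F_R)\ge\lambda$. For a hyperedge $e$, let $\beta_e$ be the total $\beta$-weight of the sets $R$ with $e\in F_R$. Since the members of $\mathcal U$ are light,
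$$\sum_{e\in E}c(e)\,\alpha[e]=\sum_{U\in\mathcal U}\alpha(U)\,c(\delta(U))\le W\lambda\le\sum_R\beta(R)\,c(F_R)=\sum_{e\in E}c(e)\,\beta_e. \tag{7}$$

If $e$ lies inside an atom of $\mathcal U$, then $\alpha[e]=\beta_e=0$. Otherwise, put $X_e=\{v\in A\mid Q_v\cap e\ne\emptyset\}$. Some member of $\mathcal U$ splits $e$, and every member that splits $X_e$ also splits $e$. Hence
$$\alpha[e]\ge\max\{1,\alpha[X_e]\}\qquad\text{and}\qquad\beta_e\le\beta[X_e].$$
By (ii)–(iv), we have $\beta_e\le\alpha[e]$, with strict inequality if $|X_e|\le|A|/2$. One hyperedge with strict inequality will contradict (7).

Take $U\in\mathcal U$ with more than $k$ points of $A$ on each side. Let $U'$ be a side of $U$ that contains at most half of $A$. Since $H-\delta(U)$ has at most $k$ components, two points of $A\cap U'$ lie in the same component. They are joined by a path of hyperedges contained in $U'$. The two points lie in different atoms, so some hyperedge $e$ of this path is not inside an atom. It satisfies $X_e\subseteq A\cap U'$, and therefore $\beta_e<\alpha[e]$. $\square$

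Let $a(p)$ be the maximum number of atoms of at most $p$ light sets, taken over all hypergraphs with the given $k$. Clearly $a(p)\le2^p$.

**Lemma 4.** $a(p)\le48L\,d\,p\,(1+\ln p)\,(a(d)+1)$.

*Proof.* The right side is non-decreasing in $p$, so it suffices to consider a family $\mathcal J$ of exactly $p$ light sets. Let $N$ contain one vertex from each atom of $\mathcal J$, and put $q=a(d)+1$. We may assume that $|N|\ge q$.

Let $Z\subseteq N$ be non-empty. A maximal subfamily of $\mathcal J$ that is independent on $Z$ separates every two points of $Z$, because $\mathcal J$ does. Consequently, $|Z|\ge q$ implies $\dim_{\mathcal J}(Z)\ge d$.

Build a decision tree with root $N$ as follows. As long as some member of $\mathcal J$ divides a leaf into two parts with at least $q$ points each, split that leaf. Every final cell $Z$ has at least $q$ points, and hence has dimension at least $d$.

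Moreover, every member of $\mathcal J$ has a side containing fewer than $q$ points of $Z$. For a maximal independent subfamily, these small sides cover all but at most one point of $Z$. Thus
$$|Z|\le(q-1)\dim_{\mathcal J}(Z)+1\le q\dim_{\mathcal J}(Z). \tag{8}$$

For $1\le j\le p$, let $M_j$ be the number of cells of dimension at least $j$. We show that
$$M_j\le 48L\,d\,p/j. \tag{9}$$
By Lemma 3, there are fewer than $8Lp$ cells in total. This proves (9) for $j<2d$.

For $j\ge2d$, let $\mathcal J'$ be a uniformly random subfamily of $\mathcal J$ of size $s=\lceil2dp/j\rceil\le p$. For a cell counted by $M_j$, fix $j$ members of $\mathcal J$ that are independent on it. The number of them in $\mathcal J'$ is hypergeometric, with mean at least $2d$ and variance at most its mean. By Chebyshev's inequality, it is less than $d$ with probability at most $2/d\le1/2$.

Hence, for some $\mathcal J'$, at least $M_j/2$ cells satisfy $\dim_{\mathcal J'}(Z)\ge d$. Lemma 3 gives $M_j/2<8Ls\le24Ldp/j$, which proves (9).

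By (8) and (9),
$$|N|\le q\sum_Z\dim_{\mathcal J}(Z)=q\sum_{j=1}^pM_j\le48L\,d\,p\,(1+\ln p)\,q.$$
$\square$

Since $d(p)=O(\log(2p))$, Lemma 4 says that
$$a(p)=O\big(p\log^2(2p)\cdot a(d(p))\big).$$
We apply this three times. From $a(d)\le2^d$, we find that $a(p)$ is bounded by a polynomial in $p$. Substituting this polynomial bound shows that $a(p)$ is at most $p$ times a polynomial in $\log(2p)$, and hence $a(p)=O(p^2)$. Substituting $a(d)=O(d^2)$ gives $a(p)=O(p\log^4(2p))$. This proves Theorem 4.

## 5 Proof of Theorem 5

We first construct a good random tree on an arbitrary set of vertices. Its edges are not required to lie in hyperedges.

**Lemma 5.** *For every $Y\subseteq V$ with $|Y|\ge2$, there is a random tree $T_Y$ with vertex set $Y$ such that $\mathbb E[\operatorname{cr}_{T_Y}(U)]=O(\log^5|Y|)$ for every light set $U$. Its probabilities can be chosen rational.*

*Proof.* Consider the finite zero-sum game in which one player chooses a tree $T$ on $Y$, the other chooses a light set $U$, and the payoff is $\operatorname{cr}_T(U)$. Both players have rational optimal strategies. By the minimax theorem, it suffices to treat a fixed rational distribution $\mu$ on light sets. Define
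$$\operatorname{dist}(u,v)=\Pr_{U\sim\mu}[U\text{ splits }\{u,v\}].$$
We must find a tree on $Y$ of total length $O(\log^5|Y|)$.

Let $Y'\subseteq Y$ have $j\ge2$ points, and let $\eta$ be the minimum distance between two of them. We claim that $\eta=O(\log^4(2j)/j)$. We may assume $\eta\ge1/j$.

Associate with each $v\in Y'$ the family of light sets containing $v$. These $j$ families have pairwise symmetric differences of $\mu$-measure at least $\eta$. On any $p$ light sets they have at most $a(p)$ distinct traces. By Theorem 4, $a(p)<2^p$ for large $p$, so their VC-dimension is at most a constant $D\ge1$ that depends only on $k$. Theorems 3 and 4 give
$$j\le2a(\lceil4D/\eta\rceil)=O\big(\eta^{-1}\log^4(2/\eta)\big)=O\big(\eta^{-1}\log^4(2j)\big).$$
This proves the claim.

Starting with $Y$, repeatedly join a closest pair of remaining points and discard one point of the pair. The chosen edges form a tree on $Y$. Its length is
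$$\sum_{j=2}^{|Y|}O\big(\log^4(2j)/j\big)=O(\log^5|Y|).$$
$\square$

Apply Lemma 5 to each hyperedge $e$. We obtain random trees $T_e$ and a number $h=O(\log^5\gamma)$ such that $\mathbb E[\operatorname{cr}_{T_e}(U)]\le h$ for all $e\in E$ and all light sets $U$. Define a weight on pairs of vertices by
$$g(uv)=\sum_{e\in E}c(e)\Pr[uv\in T_e].$$
Let $G$ be the graph on $V$ formed by the pairs of positive weight. It is connected, and each of its spanning trees is a trimmed tree.

If $U$ does not split $e$, then $\operatorname{cr}_{T_e}(U)=0$. Hence every light set $U$ satisfies
$$g(\delta_G(U))=\sum_{e\in\delta(U)}c(e)\,\mathbb E[\operatorname{cr}_{T_e}(U)]\le h\lambda. \tag{10}$$
On the other hand, if $e\in\delta(\mathcal V)$, then some edge of $T_e$ joins different parts of $\mathcal V$. Hence every partition $\mathcal V$ into $k$ non-empty parts satisfies
$$g(\delta_G(\mathcal V))\ge c(\delta(\mathcal V))\ge\lambda. \tag{11}$$

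Start with the partition $\{V\}$. While some part $B$ induces a graph $G[B]$ with a cut of weight less than $\lambda/k$, divide $B$ along that cut. After $k-1$ divisions we would have a $k$-partition violating (11). So the process ends with at most $k-1$ parts. For each final part $B$, every cut of $G[B]$ has weight at least $\lambda/k$.

Use Theorem 2 to choose a random spanning tree in each $G[B]$. It contains each edge $f$ with probability at most $2k\,g(f)/\lambda$. Join these trees by at most $k-2$ edges of $G$ to obtain a trimmed tree $T$. By (10), every light set $U$ satisfies
$$\mathbb E[\operatorname{cr}_T(U)]\le\frac{2k}\lambda\,g(\delta_G(U))+k-2\le2kh+k-2=O(\log^5\gamma).$$

Finally, the parts of an exact minimum $k$-partition $\mathcal V$ are light, and $\operatorname{cr}_T(\mathcal V)=\frac12\sum_{U\in\mathcal V}\operatorname{cr}_T(U)$. This proves Theorem 5.

## 6 Discussion

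Both conditions in the definition of a light set are needed. A uniformly random subset of $V$ splits $(n-1)/2$ edges of any spanning tree in expectation. Thus, for every random tree, some set is crossed at least $(n-1)/2$ times in expectation. Consider the following two hypergraphs, both with $\gamma=n$.

- Let $V$ be the only hyperedge, with capacity $1$. Then every cut has capacity $\lambda$. Hence the condition on components cannot be dropped.
- Add every pair of vertices as a hyperedge of capacity $\epsilon/n^2$. Then every cut leaves two components and has capacity at most $(1+\epsilon)\lambda$. Hence the bound on capacity cannot be relaxed by any constant factor larger than $1$.

The second example also shows why the comparison in Lemma 2 cannot afford to lose a constant factor.

The random tree can be replaced by a single tree if one uses thin trees. Klein, Olver and Yeoh [13] constructed such trees for the near-minimum cuts of a graph. A recent preprint [19] proves the strong thin tree conjecture: every $\ell$-edge-connected loopless multigraph has a spanning tree containing at most a $C/\ell$ fraction of every cut, where $C$ is an absolute constant. Scale $g$ to integers and use this statement in place of Theorem 2 in Section 5. The result is one trimmed tree that crosses every light set at most $Ckh+k-2=O(\log^5\gamma)$ times. Nothing else in this paper depends on [19].

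We have not shown that the dependence on $\gamma$ disappears entirely. We know no example, for any fixed $k$, in which the best bound in Theorem 5 grows with $\gamma$. Our constants also grow at least exponentially with $k$. It remains open whether $p$ light sets always have $O(kp)$ atoms, and whether Theorem 5 holds with the bound $O(k)$, with absolute constants as in graphs.
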